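\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Da}{\mathrm{D}_{\alpha}}
\newcommand{\rhoref}{\rho_{\mathrm{ref}}}
\newcommand{\pb}[1]{\pi^{(#1)}}
\newcommand{\pt}[1]{\widetilde{\pi}^{(#1)}}

\title{A short convergence proof for sequential transport maps using $\alpha$-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential transport maps approximate a target density through $L$ bridging densities.
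Zanger, Zahm, Cui and Schreiber bound the final error in any $\alpha$-divergence, and deduce the rate $\Oc(1/L^2)$ for tempered and diffusion-based bridging densities.
We simplify both steps.
We prove their error bound, with the same assumptions and constant, by examining a single layer.
We then replace their two Taylor computations for the rate by one exact identity, which writes an $\alpha$-divergence as an integral over a triangle.
For $0<\alpha<1$, the rate also follows in two lines, with an explicit constant and no regularity condition.
For the other values of $\alpha$ the rate can fail, and we prove it under explicit conditions on the target.
\end{abstract}

\section{Introduction}

A convenient way to sample from a density $\pi$ is to represent it, approximately, as the pushforward of a simple density $\rhoref$.
When $\pi$ is concentrated or multimodal, the transport map is easier to build in layers.
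Following Cui and Dolgov~\cite{CD}, one fixes bridging densities $\rhoref=\pb{0},\pb{1},\dots,\pb{L}\propto\pi$ and chooses maps $\mathcal{Q}_1,\dots,\mathcal{Q}_L$ in turn, so that
\begin{equation}\label{eq:layers}
 \pt{\ell}=(\mathcal{Q}_1\circ\dots\circ\mathcal{Q}_\ell)_\sharp\rhoref
\end{equation}
is close to $\pb{\ell}$.
The error of this construction is analyzed in the Hellinger distance in~\cite{CDZ1,CDZ2}.
Zanger, Zahm, Cui and Schreiber~\cite{ZZCS} extend the analysis to all $\alpha$-divergences.
Under three assumptions, recalled below, their main result~\cite[Theorem~2]{ZZCS} is
\begin{equation}\label{eq:main}
 \Da(\pb{L}\|\pt{L})\le\frac{\omega(1+\epsilon)}{1-\omega}\,\eta(L),
\end{equation}
where $\eta(L)$ bounds the divergence between consecutive bridging densities.
They complement it with tempering and diffusion schedules for which $\eta(L)=\Oc(1/L^2)$, see~\cite[Propositions~3 and~4]{ZZCS}.

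Our first contribution is a proof of~\eqref{eq:main} which uses the assumptions at one layer only, namely the layer with the largest error.
The only earlier proof we know, that of~\cite{ZZCS}, unrolls a recursion through all the layers and sums a geometric series.
We keep its one-step inequality and remove the recursion and the series, by the familiar device of the discrete maximum principle.
That proof was already short, so the gain here is modest.

Our second contribution concerns the rate, where most of the work in~\cite{ZZCS} lies.
Appendices~A.4 and~A.5 of that paper expand the two families of densities separately.
For diffusion, this involves a second-order expansion of the Ornstein--Uhlenbeck evolution and three integral identities to cancel the unwanted terms.
We use instead one exact formula, valid for both families and every $\alpha\in\R$, in which these terms never appear.
We also bound the remainders, which~\cite{ZZCS} integrates formally.
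This requires conditions on the target, and we show by examples that they cannot all be omitted.
They play no role in~\eqref{eq:main}, nor in the rate when $0<\alpha<1$.

The underlying geometry is classical.
The mixed second derivative of a divergence defines a metric~\cite{Eguchi}, here the Fisher metric, and our formula is the integrated form of this relation.
Divergences are represented by integrals along curves in~\cite{HK,AA}.
Schedules of constant Fisher speed are studied in~\cite{GM,CCK,SBCD}, and local quadratic expansions of divergences are given in~\cite[Proposition~2]{CCK} and~\cite[Theorem~2]{SBCD}.
An exact formula for the Kullback--Leibler (KL) divergence along a tempering path is recalled in~\cite[Section~5]{CCK}.
For discrete diffusions, Wainwright~\cite{Wainwright} also writes a one-step KL error as an integral over a triangle and compares the integrand with its diagonal values.
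What we add is the use of these ideas to shorten the analysis of~\cite{ZZCS}.

Section~\ref{sec:path} contains two estimates for $\alpha$-divergences along a path.
Section~\ref{sec:seq} proves~\eqref{eq:main}, independently of these estimates, and then derives the rate.
Section~\ref{sec:examples} gives the counterexamples.

\section{$\alpha$-divergences along a path of densities}\label{sec:path}

A density is a positive integrable function on $\Xc\subseteq\R^d$, not necessarily normalized.
For $\alpha\in\R$, let
\begin{equation}\label{eq:def}
 \Da(f\|g)=\int\phi_\alpha(f/g)\,g\dd x\in[0,\infty],
 \qquad \phi_\alpha''(z)=z^{\alpha-2},\quad \phi_\alpha(1)=\phi_\alpha'(1)=0 .
\end{equation}
This is the definition used in~\cite{ZZCS}.
For $\alpha\notin\{0,1\}$ the integrand equals
\[
 \frac{\alpha f+(1-\alpha)g-f^\alpha g^{1-\alpha}}{\alpha(1-\alpha)},
\]
while $\alpha=1$ and $\alpha=0$ give the KL and reverse KL divergences.

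Consider a path of densities $(p_\theta)_{0\le\theta\le1}$ which is continuous in $L^1(\Xc)$, and such that $\theta\mapsto p_\theta(x)$ is $C^1$ on $(0,1)$.
A dot denotes the derivative in $\theta$, and $I(\theta)=\int\dot p_\theta^{\,2}/p_\theta\dd x$ is the Fisher information.
The first estimate rests on the standard fact that a Hellinger chord is no longer than its arc.

\begin{proposition}\label{prop:chord}
For $0<\alpha<1$ and $0\le a<b\le1$, we have
\[
 \Da(p_b\|p_a)\le\frac{1}{4\alpha(1-\alpha)}\Big(\int_a^b\sqrt{I(\theta)}\dd\theta\Big)^2 .
\]
\end{proposition}

\begin{proof}
The inequality of arithmetic and geometric means gives
\[
 \alpha(1-\alpha)\big(\Da(f\|g)+\Da(g\|f)\big)
 =\int\big(f+g-f^\alpha g^{1-\alpha}-f^{1-\alpha}g^\alpha\big)\dd x
 \le\|\sqrt f-\sqrt g\|_{L^2}^2 ,
\]
and Minkowski's inequality gives
$\|\sqrt{p_b}-\sqrt{p_a}\|_{L^2}\le\int_a^b\|\partial_\theta\sqrt{p_\theta}\|_{L^2}\dd\theta=\frac12\int_a^b\sqrt{I}\dd\theta$.
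The latter bound extends to $a=0$ and $b=1$ by continuity.
\end{proof}

To treat every $\alpha$, and to obtain the exact leading constant, we introduce
\begin{equation}\label{eq:K}
 w(s,r,\cdot)=\dot p_s\,\dot p_r\,p_s^{\alpha-1}p_r^{-\alpha},
 \qquad K(s,r)=\int w(s,r,x)\dd x ,
\end{equation}
so that $K(\theta,\theta)=I(\theta)$.
We call $\theta\in[0,1]$ \emph{regular} if it has a neighborhood $U$ in $[0,1]$ such that $s\mapsto p_s(x)$ is $C^1$ on $U$ for almost every $x$, the function $w$ is integrable on $U^2\times\Xc$, and
\begin{equation}\label{eq:regular}
 K(s,r)=\sqrt{I(s)I(r)}\,\big(1+\Oc(|s-r|)\big)\qquad\text{uniformly on }U^2 .
\end{equation}
Note that~\eqref{eq:regular} holds for small $U$ if $K$ is $C^1$ near $(\theta,\theta)$ and $I(\theta)>0$.
Indeed, $K(s,r)/\sqrt{I(s)I(r)}$ is then $C^1$ and equal to $1$ on the diagonal.

\begin{proposition}\label{prop:triangle}
Let $\alpha\in\R$ and let $J\subseteq[0,1]$ be a closed interval of regular points.
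Uniformly for $a<b$ in $J$ with $b-a$ small enough, we have
\begin{equation}\label{eq:triangle}
 \Da(p_b\|p_a)=\iint_{a\le r\le s\le b}K(s,r)\dd r\dd s
 =\frac12\Big(\int_a^b\sqrt{I(\theta)}\dd\theta\Big)^2\big(1+\Oc(b-a)\big).
\end{equation}
\end{proposition}

\begin{proof}
By compactness, every short interval $[a,b]\subseteq J$ lies in one of finitely many neighborhoods $U$.
For fixed $x$, definition~\eqref{eq:def} and the fundamental theorem of calculus give
\[
 p_a\,\phi_\alpha(p_b/p_a)=\int_a^b\dot p_s\,\phi_\alpha'(p_s/p_a)\dd s,
 \qquad
 \phi_\alpha'(p_s/p_a)=\int_a^s\dot p_r\,p_s^{\alpha-1}p_r^{-\alpha}\dd r .
\]
Substituting the second formula into the first and integrating in $x$ yields the first equality.
The second follows from~\eqref{eq:regular}, because the integral of the symmetric function $\sqrt{I(s)I(r)}$ over the triangle is half of its integral over $[a,b]^2$.
\end{proof}

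\section{Convergence of sequential transport maps}\label{sec:seq}

Fix $\alpha\in\R$, and let $\pb{\ell}$ and $\pt{\ell}$, $0\le\ell\le L$, be densities with $\pb{0}=\pt{0}=\rhoref$.
The form~\eqref{eq:layers} is not needed, so the approximations may be unnormalized as well.
The following assumptions are those of~\cite{ZZCS}, each required for $1\le\ell\le L$.
The first one says that consecutive bridging densities are close.

\begin{assumption}\label{as:step}
$\Da(\pb{\ell}\|\pb{\ell-1})\le\eta(L)$, where $\eta(L)\to0$ as $L\to\infty$.
\end{assumption}

The second one says that each new map reduces the error by a fixed factor.

\begin{assumption}\label{as:contract}
$\Da(\pb{\ell}\|\pt{\ell})\le\omega\,\Da(\pb{\ell}\|\pt{\ell-1})$, where $0\le\omega<1$.
\end{assumption}

In~\cite{ZZCS}, the condition $\omega\ge0$ appears in the form $\Da(\pb{0}\|\rhoref)\le\omega$.
The third assumption stands in for the triangle inequality.

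\begin{assumption}\label{as:tri}
$\Da(\pb{\ell}\|\pt{\ell-1})\le(1+\epsilon)\Da(\pb{\ell}\|\pb{\ell-1})+\Da(\pb{\ell-1}\|\pt{\ell-1})$, where $\epsilon\ge0$.
\end{assumption}

\begin{theorem}[{\cite[Theorem~2]{ZZCS}}]\label{th:main}
Assumptions~\ref{as:step}, \ref{as:contract} and~\ref{as:tri} imply
\[
 \max_{0\le\ell\le L}\Da(\pb{\ell}\|\pt{\ell})\le\frac{\omega(1+\epsilon)}{1-\omega}\,\eta(L).
\]
\end{theorem}

\begin{proof}
Let $k$ be the first index at which $e_\ell=\Da(\pb{\ell}\|\pt{\ell})$ is largest.
If $k=0$, the maximum is zero.
Otherwise $e_{k-1}<e_k$, and the three assumptions at $\ell=k$ give
\[
 e_k\le\omega(1+\epsilon)\eta(L)+\omega e_{k-1}<\infty .
\]
Hence $(1-\omega)e_k\le e_k-\omega e_{k-1}\le\omega(1+\epsilon)\eta(L)$.
\end{proof}

\begin{remark}[The case $\alpha=1/2$]
Since $\sqrt{\mathrm{D}_{1/2}}$ is a distance, Assumptions~\ref{as:step} and~\ref{as:contract} alone give $\sqrt{e_k}\le\sqrt{\omega}\,(\sqrt{\eta(L)}+\sqrt{e_{k-1}})$.
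The same choice of $k$ yields $e_L\le\omega\,\eta(L)/(1-\sqrt\omega)^2$, which is the Hellinger bound recorded in~\cite{ZZCS}, see also~\cite{CDZ1,CDZ2}.
\end{remark}

\subsection{Verification of Assumption~\ref{as:step}}\label{sec:rate}

The bridging densities of~\cite{ZZCS} have the form $\pb{\ell}=p_{\theta_\ell}$ with $\theta_\ell=\theta(\ell/L)$, where the schedule $\theta(u)$ increases continuously from $\theta(0)=0$ to $\theta(1)=1$.
We leave aside constant paths, for which $\eta(L)=0$.

For \emph{tempering}, $p_\theta=\Lc^\theta\rhoref$, where $\Lc>0$ is the likelihood and $\rhoref$ is the prior.
With $C(\theta)=\int\Lc^\theta\rhoref\dd x$, the schedule of~\cite{ZZCS} solves $\theta'=\Omega\,C''(\theta)^{-1/2}$.
Since $\dot p_\theta=p_\theta\log\Lc$, we have $C''=I$.

For \emph{diffusion}, $\rhoref=\gamma$ is the standard Gaussian density on $\R^d$ and $p_\theta$ is the density of
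\[
 \theta Y+\sqrt{1-\theta^2}\,Z,\qquad Y\sim\pi\text{ and }Z\sim\gamma\text{ independent}.
\]
Thus $\pi_t=p_{e^{-t}}$ is the Ornstein--Uhlenbeck evolution of $\pi$.
The schedule of~\cite{ZZCS} solves $t'=-\Omega/D(t)$, where $D(t)$ is the $L^2(\pi_t)$ norm of
\[
 \nabla\log\pi_t\cdot\nabla\log(\pi_t/\gamma)+\Delta\log(\pi_t/\gamma).
\]
By the Fokker--Planck equation $\partial_t\pi_t=\operatorname{div}(\pi_t\nabla\log(\pi_t/\gamma))$, valid for $t>0$ (see~\cite{BGL}), this function is $\partial_t\log\pi_t$.
Hence $D(t)=\theta\sqrt{I(\theta)}$ for $\theta=e^{-t}$.

The two schedules therefore solve the same equation, $\theta'=\Omega/\sqrt{I(\theta)}$.
As in~\cite{ZZCS}, we assume that the schedule exists, so that $I>0$ on $(0,1)$ and
\begin{equation}\label{eq:arc}
 \int_{\theta_{\ell-1}}^{\theta_\ell}\sqrt{I(\theta)}\dd\theta=\frac{\Omega}{L},\qquad 1\le\ell\le L .
\end{equation}
Both paths are continuous in $L^1$: for tempering by dominated convergence, and for diffusion by Scheff\'e's lemma when $\theta<1$ and by approximation of the identity at $\theta=1$.
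Proposition~\ref{prop:chord} then shows, for $0<\alpha<1$ and every $L\ge1$, that Assumption~\ref{as:step} holds with
\begin{equation}\label{eq:explicit}
 \eta(L)=\frac{\Omega^2}{4\alpha(1-\alpha)L^2}.
\end{equation}

Now let $\alpha\in\R$.
The schedule is uniformly continuous, so $\max_\ell(\theta_\ell-\theta_{\ell-1})\to0$.
For large $L$, and uniformly over the layers contained in a closed interval of regular points, \eqref{eq:triangle} and~\eqref{eq:arc} give
\begin{equation}\label{eq:equiv}
 \Da(\pb{\ell}\|\pb{\ell-1})=\frac{\Omega^2}{2L^2}\big(1+\Oc(\theta_\ell-\theta_{\ell-1})\big)=\frac{\Omega^2}{2L^2}\big(1+o(1)\big).
\end{equation}
If $I$ is bounded away from zero on this interval, then $\theta_\ell-\theta_{\ell-1}=\Oc(1/L)$ by~\eqref{eq:arc}, and we obtain the expansion stated in~\cite{ZZCS},
\begin{equation}\label{eq:sharp}
 \Da(\pb{\ell}\|\pb{\ell-1})=\frac{\Omega^2}{2L^2}+\Oc\Big(\frac1{L^3}\Big).
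\end{equation}
It remains to find the regular points. We begin with tempering.

\begin{proposition}\label{prop:temp}
For tempering and any $\alpha\in\R$, expansion~\eqref{eq:sharp} holds uniformly for $\ell/L$ in a compact subset of $(0,1)$.
If $C$ is finite on a neighborhood of $[0,1]$, it holds uniformly for $1\le\ell\le L$.
\end{proposition}

\begin{proof}
Here $w=(\log\Lc)^2\Lc^{\alpha s+(1-\alpha)r}\rhoref\ge0$, so that $K(s,r)=C''(\alpha s+(1-\alpha)r)$.
The Laplace transform $C$ is smooth, with $C''>0$, in the interior of $\{C<\infty\}$.
Every $\theta\in[0,1]$ in this interior is therefore regular.
\end{proof}

For diffusion we use a tail condition,
\begin{equation}\label{eq:tail}
 \E\,e^{c|Y|^2}<\infty\quad\text{for some }c>0,
\end{equation}
and, to reach the last layers, a smoothness condition,
\begin{equation}\label{eq:smooth}
 \pi\in C^\infty(\R^d)\quad\text{and}\quad|\nabla^j\pi(x)|\le c_j(1+|x|)^j\,\pi(x)\quad\text{for all }j\ge1 .
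\end{equation}
Both hold for finite mixtures of nondegenerate Gaussians.
They also hold for any law satisfying~\eqref{eq:tail} once it has been diffused for a positive time, as shown at the end of Appendix~\ref{app:diff}.

\begin{proposition}\label{prop:diff}
For diffusion and any $\alpha\in\R$, condition~\eqref{eq:tail} implies~\eqref{eq:sharp} uniformly for $\ell/L$ in a compact subset of $(0,1)$.
If~\eqref{eq:smooth} holds too, then~\eqref{eq:equiv} holds uniformly for $1\le\ell\le L$.
In that case~\eqref{eq:sharp} holds uniformly for $\ell/L$ bounded away from $0$, and for all $\ell$ if $\E Y\ne0$.
\end{proposition}

The proof, given in Appendix~\ref{app:diff}, is a dominated convergence argument for~\eqref{eq:K}.

Suppose finally that Assumptions~\ref{as:contract} and~\ref{as:tri} hold with $\omega$ and $\epsilon$ independent of $L$.
Theorem~\ref{th:main} and~\eqref{eq:explicit} give the rate $\Oc(1/L^2)$ for $0<\alpha<1$ with no further condition.
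For every $\alpha\in\R$, under all the conditions of Proposition~\ref{prop:temp} or of Proposition~\ref{prop:diff}, we obtain
\[
 \Da(\pb{L}\|\pt{L})\le\frac{\omega(1+\epsilon)}{1-\omega}\,\frac{\Omega^2}{2L^2}\,\big(1+o(1)\big).
\]

\section{Examples}\label{sec:examples}

Propositions~3 and~4 of~\cite{ZZCS} assume only that the schedule exists.
The following examples, which are not used in any proof, show that their conclusions cannot hold uniformly in $\ell$ in that generality.

\begin{example}[Tempering with $\alpha\notin(0,1)$]
On $\Xc=(1,\infty)$, let $\rhoref(x)\propto x^{-3/2}e^{-x}$ and $\Lc(x)=e^x$.
Then $\sqrt{I(\theta)}=\Oc((1-\theta)^{-3/4})$ is integrable, so the schedule exists.
For $\theta<1$, however,
\[
 \mathrm{D}_1(p_1\|p_\theta)=(1-\theta)\int x\,p_1(x)\dd x-C(1)+C(\theta)=\infty .
\]
If $\alpha\ge1$, then $\phi_\alpha\ge\phi_1$ on $[1,\infty)$ by~\eqref{eq:def}.
Since $p_1\ge p_\theta$, the last step has infinite $\alpha$-divergence for every $L$.
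Reversing the path and using $\Da(f\|g)=\mathrm{D}_{1-\alpha}(g\|f)$ gives a counterexample for $\alpha\le0$.
\end{example}

\begin{example}[Diffusion with $\alpha>1$]
If $\Da(p_\theta\|\gamma)<\infty$ for some $\theta>0$, then $p_\theta/\gamma\in L^\alpha(\gamma)$.
H\"older's inequality gives $\int e^{c|x|^2}p_\theta\dd x<\infty$ for small $c>0$, and Jensen's inequality in $Z$ gives $\E\,e^{c\theta^2|Y|^2}<\infty$.
Thus~\eqref{eq:tail} is necessary for Assumption~\ref{as:step}, whatever the schedule.
\end{example}

\begin{example}[The first diffusion step for a centered target]
Let $d=1$, $\alpha=2$ and $\pi=(1+aH_3+aH_4)\gamma$, where the $H_j$ are the orthonormal Hermite polynomials and $a>0$ is so small that $\pi\ge\gamma/2$.
Conditions~\eqref{eq:tail} and~\eqref{eq:smooth} hold, and $p_\theta/\gamma=1+a\theta^3H_3+a\theta^4H_4\ge1/2$.
Hence $I(\theta)=9a^2\theta^4+16a^2\theta^6+\Oc(\theta^7)$, and
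\[
 \frac{\Omega^2}{L^2}=\Big(\int_0^{\theta_1}\sqrt I\dd\theta\Big)^2=a^2\theta_1^6+\frac{16}{15}a^2\theta_1^8+\Oc(\theta_1^9),
 \qquad
 2\,\mathrm{D}_2(p_{\theta_1}\|\gamma)=a^2\theta_1^6+a^2\theta_1^8 .
\]
At $\ell=1$ the remainder in~\eqref{eq:sharp} has exact order $\theta_1^8\asymp L^{-8/3}$.
So~\eqref{eq:sharp} fails there, although~\eqref{eq:equiv} holds.
\end{example}

\section{Conclusion and outlook}

The error bound of~\cite{ZZCS} follows from its assumptions at the worst layer.
Its two schedules cut the path into arcs of equal Fisher length, and the constant $\Omega^2/(2L^2)$ is the area of half a square of side $\Omega/L$.
This explains why the constant depends neither on $\alpha$ nor on the type of path.

Assumptions~\ref{as:contract} and~\ref{as:tri} remain hypotheses, as they are in~\cite{ZZCS}.
We do not claim that the conditions of Propositions~\ref{prop:temp} and~\ref{prop:diff} are minimal.
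In particular, we leave open the weakest conditions under which the diffusion rate holds for the KL divergence.

\appendix
\section{Proof of Proposition~\ref{prop:diff}}\label{app:diff}

Assume first both~\eqref{eq:tail} and~\eqref{eq:smooth}.
We show that every $\theta\in[0,1]$ is regular, that $I$ is continuous on $[0,1]$ and positive on $(0,1]$, and that $I(0)>0$ if $\E Y\neq0$.
By Section~\ref{sec:rate}, this gives all the claims in this case.

\paragraph{Domination.}
Let $h=\pi/\gamma$, which also satisfies~\eqref{eq:smooth}.
Put $\sigma_s=\sqrt{1-s^2}$ and $N=1+|x|^2+|z|^2$.
The vector $(sY+\sigma_sZ,\ \sigma_sY-sZ)$ is an orthogonal transform of $(Y,Z)$.
Its density is
\[
 q_s(x,z)=h(sx+\sigma_sz)\,\gamma(x)\gamma(z),\qquad\text{and}\qquad p_s(x)=\int q_s(x,z)\dd z .
\]
Let $m=2|\alpha|+5$ and $\theta\in[0,1]$, and set $W(x)=p_\theta(x)^{-1}\int e^{2\delta N}q_\theta\dd z\ge1$.
By Jensen's inequality and~\eqref{eq:tail}, we can fix $\delta>0$ so that
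\[
 \int W^mp_\theta\dd x\le\E\,e^{2m\delta(1+|Y|^2+|Z|^2)}<\infty .
\]
Since $\nabla\log h$ grows at most linearly, $|\log(q_s/q_\theta)|\le\delta N$ for $s$ in a neighborhood $U$ of $\theta$.
If $f$ is $h$ or one of its partial derivatives, Gaussian integration by parts gives
\[
 \partial_s\,\E f(sx+\sigma_sZ)=\E\big[x\cdot\nabla f(sx+\sigma_sZ)-s\,\Delta f(sx+\sigma_sZ)\big].
\]
This is justified for $s\in U$ whenever $W(x)<\infty$, since all the integrands in $z$ are locally dominated by multiples of $e^{2\delta N}q_\theta$; the case $s=1$ follows by continuity.
Iterating and using~\eqref{eq:smooth}, we bound $|\partial_s^jp_s|$ by a constant times $\int N^jq_s\dd z$.
Together with Jensen's inequality for the lower bound, this yields constants $M_j$ such that
\begin{equation}\label{eq:dom}
 |\partial_s^jp_s|\le M_jWp_\theta\quad(j\ge0),
 \qquad p_s\ge\int e^{-\delta N}q_\theta\dd z\ge p_\theta/W,
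 \qquad s\in U .
\end{equation}
Therefore $w$, $\partial_sw$ and $\partial_rw$ are bounded on $U^2$ by a multiple of the integrable function $W^mp_\theta$.
So $K$ is $C^1$ on $U^2$, and $\theta$ is regular provided $I(\theta)>0$.

\paragraph{Zeros of $I$.}
Since $\pi\ne\gamma$ and $\gamma$ is determined by its moments, there is a monomial $P$ of least degree $\nu\ge1$ with $\E P(Y)\neq\E P(Z)$.
Expanding $P(sY+\sigma_sZ)$ and comparing with the case of a standard Gaussian $Y$, we get
\[
 \int P\,p_s\dd x=\E P(Z)+s^\nu\big(\E P(Y)-\E P(Z)\big).
\]
By~\eqref{eq:dom} we may differentiate under the integral.
Thus $I(s)>0$ for $s>0$, and also for $s=0$ if $\nu=1$, that is, if $\E Y\ne0$.
In all cases $\partial_s^\nu p_s|_{s=0}$ is nonzero in $L^1$.

If $I(0)=0$, there is thus a least $n\ge1$ for which $\partial_s^{n+1}p_s|_{s=0}$ is nonzero in $L^1$, and
\[
 \dot p_s=s^nv_s,\qquad
 v_s=\int_0^1\frac{(1-\lambda)^{n-1}}{(n-1)!}\;\partial_r^{n+1}p_r\big|_{r=\lambda s}\dd\lambda .
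\]
By~\eqref{eq:dom}, $v_s$ and $\dot v_s$ are bounded by multiples of $Wp_0$.
The same domination shows that $K(s,r)=(sr)^n\widetilde K(s,r)$, where $\widetilde K$ is $C^1$ and $\widetilde K(0,0)=\int v_0^2/p_0\dd x>0$.
The factor $(sr)^n$ is common to both sides of~\eqref{eq:regular}, so $0$ is regular too.

\paragraph{Targets without smoothness.}
Assume now only~\eqref{eq:tail}, and let $\tau>0$.
Then $\pi_\tau$ satisfies~\eqref{eq:tail}, and $\pi_\tau(x)=\E\,g(R)$, where $R=|x-e^{-\tau}Y|$ and $g(R)\propto\exp(-R^2/(2-2e^{-2\tau}))$.
An increasing and a decreasing function of $R$ have nonpositive covariance, so
\[
 |\nabla^j\pi_\tau(x)|\le c_j\,\E\big[(1+R)^jg(R)\big]
 \le c_j\,\E\big[(1+R)^j\big]\,\pi_\tau(x)\le c_j'(1+|x|)^j\pi_\tau(x).
\]
Hence $\pi_\tau$ satisfies~\eqref{eq:smooth}, and the preceding argument applies to its path $s\mapsto p_{se^{-\tau}}$.
Rescaling the parameter preserves~\eqref{eq:regular}.
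Since $\tau$ is arbitrary, every point of $(0,1)$ is regular and $I$ is continuous and positive there, which proves the first claim. \qed

\end{document}
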